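\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Inference with Latent Variables:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ke and Honorio that a semidefinite program (SDP) exactly recovers the $k$ clusters of a latent model whenever the mean affinities $p$ and $q$ satisfy $(p-q)^2/k^2=\Omega(\log n/n)$. The theorem is false as stated: we give a model with a constant gap $p-q$ in which every algorithm fails. The original proof tacitly assumes that the latent variables do not change the expected affinities. We measure the departure from this assumption by a parameter $\sigma$, and prove that the same SDP succeeds with probability at least $1-4/n$ if $p-q>4\sigma+35k\sqrt{\log n/n}$. At $\sigma=0$ this is the claimed guarantee, and the added term is optimal up to its constant. The proof consists of one matrix identity and three applications of Hoeffding's inequality.
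\end{abstract}

\section{Introduction}

Many network models attach a hidden variable to each entity and let these variables govern the observed affinities. Examples include the latent space model \cite{hoff} and the random dot product graph \cite{young}. When the distribution of the hidden variable depends on the cluster of the entity, one would like to recover the clusters from the affinities alone. Recovering them without a single error is called \emph{exact inference}.

Ke and Honorio \cite{ke} study this problem for $n$ entities in $k$ equal clusters, with latent variables in an arbitrary domain. Let $p$ and $q$ be the mean affinities within and between clusters. Their main result \cite[Theorem 1]{ke} asserts that a standard SDP achieves exact inference with probability $1-O(1/n)$ whenever
\begin{equation}\label{eq:original}
\frac{(p-q)^2}{k^2}=\Omega\Big(\frac{\log n}{n}\Big),
\end{equation}
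where $p>q$ and a large enough constant are understood.

\textbf{This statement is false, so it cannot be proved as printed.} Two latent distributions can overlap while $p-q$ stays constant, and entities in the overlap cannot be classified. The proof in \cite{ke} equates the expected affinity given the latent variables with its unconditional mean. In this paper we give a short proof of a corrected theorem. It keeps the SDP, the rate, the failure probability and the uniqueness of the solution. It covers every model in which that equality holds, and also those in which it holds approximately.

For independent affinities, guarantees of this kind have two standard proofs, both surveyed in \cite{li}. The \emph{dual} proof solves the Karush--Kuhn--Tucker (KKT) equations for the multipliers, checks their feasibility, and then proves uniqueness \cite{amini,agarwal,hajek}. This is the route of \cite{ke}, and it underlies the recent sharp thresholds in \cite{guo}. The \emph{primal} proof of Chen and Xu \cite{chen}, developed further by Fei and Chen \cite{fei}, is the simplest earlier argument we know and the closest to ours. It splits the noise into a doubly centered part and a remainder, and compares each with the entrywise $\ell_1$ error of a feasible solution, using the nuclear norm and a bound from random matrix theory. We borrow this splitting, but use it to write the loss in objective value as a sum of visibly nonnegative terms. Table~\ref{tab:proofs} compares the arguments. For the block model itself, \cite{chen,fei} obtain better rates than \eqref{eq:original}, which we do not pursue.

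Dependent affinities have called for further tools. Fernandez and Zhu \cite{fernandez} prove exact recovery in a sparse two-cluster Gaussian model using a dual certificate, decoupling and the matrix Chernoff inequality. For the theorem considered here, truncation and a bound on row sums are enough.

\medskip
\noindent\textbf{Summary of our contributions.}
\begin{itemize}
\item We prove a deterministic condition for the SDP to succeed. Optimality and uniqueness both follow from one identity (Lemma~\ref{lem:det}).
\item We verify this condition in latent models with arbitrary domains, using only the scalar Hoeffding inequality (Theorem~\ref{thm:main}).
\item We refute the original statement, and show that our extra hypothesis can be weakened by at most a constant factor (Claim~\ref{claim:imp}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|p{5.6cm}|p{5.4cm}|}
\hline
Proof & Deterministic part & Probabilistic part\\ \hline
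Ke and Honorio \cite{ke} & Dual program, KKT conditions, eigenvalue condition for uniqueness & Hoeffding and matrix Bernstein inequalities\\ \hline
Chen and Xu \cite{chen} & Nuclear norm subgradient, $\ell_1$--$\ell_\infty$ duality & Bernstein inequality and a random matrix norm bound\\ \hline
This paper & Identity \eqref{eq:identity} & Hoeffding inequality\\ \hline
\end{tabular}
\caption{Ingredients of the three arguments. The first two need the expected affinities to be unaffected by latent variables.}
\label{tab:proofs}
\end{table}

\section{Preliminaries}

We begin with the model of \cite{ke}, with its independence assumptions written out.

\begin{definition}[Latent model]
Let $k,m\ge2$ and $n=km$, and let $S_1,\dots,S_k$ partition $\{1,\dots,n\}$ into clusters of size $m$. Let $\mathcal X$ be a measurable space, $f:\mathcal X\times\mathcal X\to[0,1]$ a symmetric measurable function, and $\mathcal P_1,\dots,\mathcal P_k$ distributions on $\mathcal X$.
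\begin{itemize}
\item The latent variables $X=(x_1,\dots,x_n)$ are independent, with $x_i\sim\mathcal P_a$ for $i\in S_a$.
\item The observed matrix $W\in[0,1]^{n\times n}$ is symmetric. Given $X$, the entries $W_{ij}$ with $i<j$ are independent, with means $F_{ij}:=f(x_i,x_j)$.
\end{itemize}
The induced parameters $p$ and $q$ are the averages of $\Ex F_{ij}$ over pairs $i\neq j$ in the same cluster and in different clusters, respectively.
\end{definition}

\subsection{Notations}

We write $\one$ for the all-one vector, $\ip{\cdot}{\cdot}$ for the entrywise inner product, and $\|\cdot\|$ for the Euclidean or spectral norm. Recall that the spectral norm of a symmetric matrix $A$ is at most $\max_i\sum_j|A_{ij}|$. Logarithms are natural, and
\[
L:=\sqrt{n\log n},\qquad\text{so that}\qquad L/m=k\sqrt{\log n/n}.
\]

The true cluster matrix $Y^*$ has $Y^*_{ij}=1$ if $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise. Let $B_{ij}=p$ in the first case and $B_{ij}=q$ in the second. The diagonal of $W$ only adds a constant to the objective of the SDP below, so we set $W_{ii}=F_{ii}=p$.

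The next definition supplies the parameter missing from \eqref{eq:original}.

\begin{definition}[Spread]
A latent model has \emph{spread at most} $\sigma\ge0$ if, for each $i$, with probability at least $1-n^{-2}$ over $x_i$,
\begin{equation}\label{eq:spread}
\frac1m\sum_{j\ne i}\Ex\big[(F_{ij}-B_{ij})^2\mid x_i\big]\le\sigma^2 .
\end{equation}
\end{definition}

\noindent\textbf{Remark.} If $F=B$ almost surely, as in the stochastic block model, the spread is $0$. If $|F_{ij}-B_{ij}|\le\varepsilon$ for all $i,j$, it is at most $\varepsilon\sqrt k$. The exceptional probability $n^{-2}$ makes room for latent distributions with unbounded support.

\subsection{Concentration Inequality}

The only probabilistic result we cite is Hoeffding's inequality \cite[Theorem 2]{hoeffding}. If $\xi_1,\dots,\xi_r$ are independent and $\xi_l$ takes values in an interval of length $c_l$, then for all $s>0$,
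\begin{equation}\label{eq:hoeffding}
\Pb\Big\{\sum_l(\xi_l-\Ex\xi_l)\ge s\Big\}\le\exp\Big(-\frac{2s^2}{\sum_l c_l^2}\Big).
\end{equation}

\section{Polynomial-Time Regime with Semidefinite Programming}

This section states the corrected theorem and the three lemmas behind it. Complete proofs are in Appendix~\ref{app:sdp}.

\medskip
\noindent\textbf{Overview of the proof.} If every affinity within a cluster exceeds every affinity between clusters, then $Y^*$ is optimal, because it puts all its weight on the largest entries. We show that adding a positive semidefinite matrix that annihilates $Y^*$ reduces the problem to this case. The addition replaces the noise by its averages over clusters, which are small. It remains to bound the noise, which has an observation part and a latent part.

\subsection{SDP Relaxation}

The program analyzed in \cite{ke} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
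\text{maximize}\quad&\ip{W}{Y}\\
\text{subject to}\quad&Y\succeq0,\quad Y\one=m\one,\quad Y_{ii}=1,\quad Y_{ij}\ge0\quad\text{for all }i,j,
\end{aligned}
\end{equation}
over symmetric matrices $Y$. The matrix $Y^*$ is feasible, and the program achieves exact inference when $Y^*$ is its only optimal solution.

\begin{lemma}[Deterministic Condition]\label{lem:det}
Let $W=M+E$ with $M$ and $E$ symmetric. Suppose that $M_{ij}\ge\alpha$ where $Y^*_{ij}=1$, that $M_{ij}\le\beta$ where $Y^*_{ij}=0$, and that
\begin{equation}\label{eq:noise}
\lmax(E)\le t,\qquad \Big|\sum_{j\in S_a}E_{ij}\Big|\le t\quad\text{for all }i,a.
\end{equation}
If $\alpha-\beta>7t/m$, then $Y^*$ is the unique optimal solution of \eqref{eq:sdp}.
\end{lemma}

\noindent\textbf{Remark.} The matrix $N$ added in the proof can be read as a dual slack matrix, and doubly centered matrices of this shape are standard in that role \cite{amini,agarwal,awasthi,li}. As in \cite{chen,fei}, we also use the redundant constraint $Y_{ij}\le1$. With it, entries inside the clusters need only satisfy inequalities, so there are no multipliers to solve for.

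\subsection{Observation Noise and Latent Noise}

We first treat the randomness of $W$ given $X$.

\begin{lemma}[Observation Noise]\label{lem:obs}
Let $G:=W-F$. With probability at least $1-2/n$,
\[
\lmax(G)\le4L,\qquad \Big|\sum_{j\in S_a}G_{ij}\Big|\le L\quad\text{for all }i,a.
\]
\end{lemma}

The proof is a crude form of the usual discretization of the unit ball; see, for example, \cite{ofek}.

The entries of $F-B$ are dependent, and its spectral norm can be of order $n$. However, Lemma~\ref{lem:det} does not require $M$ to be constant on blocks, a form of robustness familiar from semirandom models \cite{kilian}. We may therefore leave deviations up to $\sigma$ in $M$, and count only the excess as noise.

\begin{lemma}[Latent Noise]\label{lem:lat}
Suppose the spread is at most $\sigma$, where $\sigma>0$. Let $M_{ij}$ be the point of $[B_{ij}-\sigma,B_{ij}+\sigma]$ nearest to $F_{ij}$, and let $V:=F-M$. With probability at least $1-2/n$,
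\[
\sum_j|V_{ij}|\le \frac{m\sigma}{4}+L\quad\text{for all }i.
\]
\end{lemma}

\subsection{Statistical Conditions for Efficient Inference}

The three lemmas give the main result.

\begin{theorem}\label{thm:main}
Consider a latent model with induced parameters $(p,q)$ and spread at most $\sigma$. If
\begin{equation}\label{eq:main}
p-q>4\sigma+35\,k\sqrt{\frac{\log n}{n}},
\end{equation}
then $Y^*$ is the unique optimal solution of \eqref{eq:sdp} with probability at least $1-4/n$.
\end{theorem}

Taking $\sigma=(p-q)/8$ puts the result in the form \eqref{eq:original}.

\begin{corollary}\label{cor:main}
If $p>q$, the spread is at most $(p-q)/8$, and $(p-q)^2/k^2>4900\log n/n$, then \eqref{eq:sdp} achieves exact inference with probability at least $1-4/n$.
\end{corollary}

\noindent\textbf{Remark.} The argument of \cite{ke} applies to the case $F=B$. That case needs only Lemmas~\ref{lem:det} and~\ref{lem:obs}, with $M=B$, $E=G$ and $t=4L$.

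\section{Additional Analysis}

We now show that a hypothesis beyond \eqref{eq:original} is necessary, and locate the step of \cite{ke} that assumes one.

\subsection{Impossible Regime}

It is well known that overlapping components obstruct exact classification in mixture models. The following dot product graph is an instance. Fix $\tau\in(0,1]$, let $\mathcal X=\{e_1,\dots,e_k\}$ be the standard basis of $\R^k$, and put $f(x,x')=\tau\,x\cdot x'$. Each entity $i\in S_a$ tosses a fair coin. On heads $x_i=e_a$, and on tails $x_i$ is uniform on $\mathcal X$. Given $X$, the affinities are independent Bernoulli variables with means $F_{ij}$.

\begin{claim}\label{claim:imp}
This model has $\Ex F=B$, gap $p-q=\tau/4$, and spread at most $\sqrt2\,\tau$. If $(S_1,\dots,S_k)$ is a uniformly random balanced partition, then every estimator based on $W$ returns $Y^*$ with probability at most $5e^{-m/8}$.
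\end{claim}

By symmetry, the probability that $Y^*$ is the unique optimum of \eqref{eq:sdp} does not depend on the partition. It is therefore at most $5e^{-m/8}$ for each fixed partition too.

For fixed $\tau$ and any $k=o(\sqrt{n/\log n})$, the model satisfies \eqref{eq:original} with an arbitrarily large constant once $n$ is large. This refutes \cite[Theorem 1]{ke}, as well as the guarantee for maximum likelihood in \cite[Claim 2]{ke}. Since $4\sqrt2<6$, it also shows that $4\sigma$ in \eqref{eq:main} cannot be replaced by $\sigma/6$, and that $(p-q)/8$ in Corollary~\ref{cor:main} cannot be replaced by $6(p-q)$, however large the other constants are made.

\subsection{The Gap in the Original Argument}

Corollary 1 of \cite{ke} states Hoeffding's bound for conditionally independent variables centered at their \emph{unconditional} means. To see that this fails, let $\xi_1,\dots,\xi_r$ all equal one latent fair bit. They are independent given that bit, yet their sum exceeds its mean by $r/2$ with probability $1/2$.

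The same centering enters the proof of \cite[Theorem 1]{ke}. The matrix Bernstein inequality is applied there on the grounds that $\Ex[W_{ij}-\Ex W_{ij}\mid X]=0$, with $\Ex W_{ij}$ equal to $p$ or $q$. This is the assumption $F=B$, under which the spread is $0$.

\appendix

\section{Proofs for the Polynomial-Time Regime}\label{app:sdp}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $\Pi:=Y^*/m$, the orthogonal projection that averages over each cluster, and put
\[
N:=(I-\Pi)(tI-E)(I-\Pi).
\]
Then $N\succeq0$ and $NY^*=0$. Expanding the product gives
\[
C:=W+N-tI=M+E\Pi+\Pi E-\Pi E\Pi-t\Pi .
\]
By \eqref{eq:noise}, the entries of $E\Pi$ are at most $t/m$ in absolute value. So are those of its transpose $\Pi E$, and those of $\Pi E\Pi$, which are averages of them. Hence $C_{ij}\ge\alpha-4t/m$ where $Y^*_{ij}=1$, and $C_{ij}\le\beta+3t/m$ where $Y^*_{ij}=0$. Choose $\gamma$ with $\beta+3t/m<\gamma<\alpha-4t/m$.

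A feasible $Y$ has the same trace and the same sum of entries as $Y^*$, so
\begin{equation}\label{eq:identity}
\ip{W}{Y^*-Y}=\ip{N}{Y}+\sum_{i,j}(C_{ij}-\gamma)(Y^*_{ij}-Y_{ij}).
\end{equation}
The first term is nonnegative because $N,Y\succeq0$. The entries of $Y$ lie in $[0,1]$, since a positive semidefinite matrix with unit diagonal has no entry above $1$. Thus each term of the sum is nonnegative, and is positive if $Y_{ij}\ne Y^*_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
Condition on $X$. The diagonal of $G$ is zero, and the entries above it are independent and centered, each in an interval of length $1$. By \eqref{eq:hoeffding} and $m\le n/2$, each sum $\sum_{j\in S_a}G_{ij}$ exceeds $L$ in absolute value with probability at most $2e^{-2L^2/m}\le2n^{-4}$. There are $nk\le n^2$ such sums, so all are within the bound except with probability at most $1/n$.

Let $U$ be the set of vectors in the unit ball of $\R^n$ whose coordinates are multiples of $1/n$. Then $|U|\le(2n+1)^n\le n^{2n}$. For $u\in U$ we have $u^\top Gu=\sum_{i<j}2u_iu_jG_{ij}$ and $\sum_{i<j}(2u_iu_j)^2\le2$, so \eqref{eq:hoeffding} gives
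\[
\Pb\{u^\top Gu>2L\mid X\}\le e^{-4L^2}=n^{-4n}.
\]
Hence $u^\top Gu\le2L$ for all $u\in U$, except with probability at most $1/n$. On this event, take a unit eigenvector $v$ for $\lmax(G)$, and round its coordinates toward zero to get $u\in U$ with $\|v-u\|\le n^{-1/2}$. Since $\|G\|\le n$,
\[
\lmax(G)=u^\top Gu+(v-u)^\top G(v+u)\le2L+2\sqrt n\le4L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lat}]
Every real $h$ satisfies $|h|-\sigma\le h^2/(4\sigma)$, because $(|h|-2\sigma)^2\ge0$. Therefore
\[
|V_{ij}|=\max\{|F_{ij}-B_{ij}|-\sigma,\,0\}\le\frac{(F_{ij}-B_{ij})^2}{4\sigma}.
\]
Fix $i$, and note that $V_{ii}=0$. By \eqref{eq:spread}, the mean of $\sum_j|V_{ij}|$ given $x_i$ is at most $m\sigma/4$, except with probability at most $n^{-2}$. Given $x_i$, the terms $|V_{ij}|$ with $j\ne i$ are independent and lie in $[0,1]$. By \eqref{eq:hoeffding}, their sum exceeds its conditional mean by $L$ with probability at most $e^{-2L^2/n}=n^{-2}$. A union bound over $i$ finishes the proof.
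\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since \eqref{eq:main} is strict, we may increase $\sigma$ slightly and assume $\sigma>0$. With probability at least $1-4/n$, the conclusions of Lemmas~\ref{lem:obs} and~\ref{lem:lat} both hold. Write $W=M+E$ with $E=G+V$. The quantity $\max_i\sum_j|V_{ij}|$ bounds both $\lmax(V)$ and every $|\sum_{j\in S_a}V_{ij}|$, so \eqref{eq:noise} holds with $t=m\sigma/4+5L$. By the definition of $M$ we may take $\alpha=p-\sigma$ and $\beta=q+\sigma$. Then \eqref{eq:main} gives
\[
\alpha-\beta>2\sigma+35L/m\ge7t/m,
\]
and Lemma~\ref{lem:det} applies.
\end{proof}

\section{Proof for the Additional Analysis}

\begin{proof}[Proof of Claim~\ref{claim:imp}]
Let $i\ne j$. If both coins show heads, then $x_i=x_j$ exactly when $i$ and $j$ share a cluster. Otherwise $x_i=x_j$ with probability $1/k$. Hence $\Ex F=B$, with
\[
p=\frac\tau4+\frac{3\tau}{4k},\qquad q=\frac{3\tau}{4k}.
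\]

Since $F_{ij},B_{ij}\in[0,\tau]$, we have $(F_{ij}-B_{ij})^2\le\tau(F_{ij}+B_{ij})$. Every $x\in\mathcal X$ satisfies $\sum_a\mathcal P_a(\{x\})=1$, so $\sum_{j\ne i}\Ex[F_{ij}\mid x_i]\le m\tau$. Taking expectations gives $\sum_{j\ne i}B_{ij}\le m\tau$ as well. The left side of \eqref{eq:spread} is thus at most $2\tau^2$.

For the last assertion, reveal to the estimator not only $W$ but also $X$, all the coins, the labels of the entities that tossed heads, and the clusters $S_a$ with $a\ge3$. These data determine the numbers $r_1$ and $r_2$ of tails in $S_1$ and $S_2$. What remains unknown is which $r_1$ of these $r_1+r_2$ entities belong to $S_1$. Their latent variables were drawn without regard to their labels, and $W$ depends on the labels only through $X$. So all $\binom{r_1+r_2}{r_1}$ choices are equally likely given the data.

By \eqref{eq:hoeffding}, both $r_1$ and $r_2$ lie in $[m/4,3m/4]$, except with probability at most $4e^{-m/8}$. In that case there are at least $2^{\min(r_1,r_2)}\ge2^{m/4}$ choices. They give distinct matrices $Y^*$, because $S_1$ has a known member that tossed heads, and its row of $Y^*$ determines $S_1$. Any estimator therefore succeeds with probability at most $4e^{-m/8}+2^{-m/4}\le5e^{-m/8}$.
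\end{proof}

\end{document}
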